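# A TIGHT BERTSIMAS–SIM THEOREM FOR APPROXIMATING Γ-ROBUST INTERDICTION PROBLEMS WITH UNCERTAIN PROFITS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** By a theorem of Bertsimas and Sim, a binary problem with a Γ-robust objective reduces to a few nominal problems. We determine how much of this remains true for min-max problems with a binary follower and non-negative objective terms. The follower hedges against Γ deviations, each of which is at most a fraction $\rho\le 1$ of the nominal profit. We show that a bisection over nominal min-max problems achieves an explicit approximation ratio $R(\Gamma,\rho)$. It equals $\Gamma+1$ for $\rho=1$ and is at most $(1+1/\sqrt{1-\rho})/2$ for $\rho<1$. For every Γ and every rational $\rho$, any better ratio is NP-hard on a class of monotone interdiction problems in which items are interdicted in pairs, although the nominal problems of this class are polynomially solvable for all profits, costs, and budgets. In interdiction problems, a $K$-fold budget yields any ratio above $(\Gamma+1)^{1/K}$. Unless $\mathrm P=\mathrm{NP}$, no general reduction to nominal problems improves this exponent for $\rho=1$, and none reaches the optimal value with a constant multiple of the budget. Finally, knapsack interdiction with unit weights, which is solved by sorting, has an NP-hard robust counterpart if Γ is part of the input.

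*2020 Mathematics Subject Classification.* 90C17, 90C27, 90C47, 68Q17.

*Key words and phrases.* Bilevel optimization, Robust optimization, Interdiction, Approximation algorithms, Hardness of approximation.

## 1. INTRODUCTION

Min-max problems describe a leader who commits to a decision and a follower who then responds in the way that harms her most. They include interdiction problems and are among the best-understood bilevel problems from a computational point of view; see Kleinert et al. (2021) and Smith and Song (2020). For a profit vector $p\in\mathbb Q^n_+$, the *nominal problem* is

$$\mathrm{NOM}(p)=\min_{x\in X}\ c^\top x+\varphi(x;p),\qquad \varphi(x;p)=\max_{y\in Y(x)}p^\top y. \tag{1}$$

Beck, Ljubić, et al. (2023) introduced the variant in which the profit of item $i\in[n]:=\{1,\dots,n\}$ lies in $[d_i-\Delta d_i,d_i]$ and the follower protects himself against at most Γ deviations. Here, Γ is a positive integer. With

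$$f(y)=d^\top y-\max_{S\subseteq[n],\,|S|\le\Gamma}\ \sum_{i\in S}\Delta d_i\,y_i,$$

the *Γ-robust problem* is

$$\mathrm{OPT}=\min_{x\in X}\ c^\top x+\Phi(x),\qquad \Phi(x)=\max_{y\in Y(x)}f(y). \tag{2}$$

We work under two standing assumptions.

**Assumption 1.** *The set $X$ is finite and non-empty. For all $x\in X$, we have $\emptyset\ne Y(x)\subseteq\{0,1\}^n$ and $c^\top x\in\mathbb Z_+$.*

**Assumption 2.** *We have $d,\Delta d\in\mathbb Z^n_+$ and $\Delta d\le\rho d$ for a given rational $\rho\in(0,1]$.*

Integrality can be obtained from rational data by scaling. For $\rho=1$, the bound on the deviations only says that no profit can become negative.

The appeal of Γ-robustness in single-level optimization rests on the theorem of Bertsimas and Sim (2003), by which $n+1$ calls to a nominal solver suffice to solve the robust problem. Álvarez-Miranda et al. (2013) and Lee and Kwon (2014) reduce the number of calls. Strong solvers also exist for nominal interdiction problems (Caprara et al. 2016; Fischetti et al. 2019; Weninger and Fukasawa 2023). This raises the question of what a solver for (1) is worth for (2).

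Beck, Ljubić, et al. (2023) apply the Bertsimas–Sim theorem to the lower level. They obtain a problem with one leader and $n+1$ nominal followers, solve it by branch-and-cut, and measure the computational cost of robustness experimentally. This problem does not decompose, because a single decision $x$ has to serve against all followers. Beck, Ljubić, et al. (2025) solve one nominal bilevel problem per follower, which gives a heuristic with quality guarantees and ex-post optimality conditions. It closes the gap on 554 of the 560 knapsack instances reported by Beck (2026). Its worst-case ratio, however, is unbounded for $\rho=1$; see Example 1. Simply ignoring the uncertainty gives the ratio $1/(1-\rho)$ for $\rho<1$. We are not aware of earlier work that identifies the best ratio obtainable from a nominal solver.

Hardness caused by uncertainty is known in other multilevel models. Buchheim et al. (2021) treat a follower who acts after the uncertainty is revealed. Goerigk et al. (2026) and X. Chen et al. (2026) show that selection problems under budgeted uncertainty become NP-hard with a second stage or with information discovery. For nominal interdiction, guarantees with an enlarged budget are given by, e.g., Chestnut and Zenklusen (2015) and L. Chen et al. (2022).

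Our contribution is an approximate Bertsimas–Sim theorem for min-max problems together with matching lower bounds. Let

$$\lambda=\lambda(\Gamma,\rho)=\max_{k\in\mathbb Z,\ k>\Gamma}\ \frac{\rho\,\Gamma\,(k-\Gamma)}{k\,(k-\rho\Gamma)},\qquad R(\Gamma,\rho)=\frac1{1-\lambda}. \tag{3}$$

We prove the following.

- **The exact ratio.** The ratio $R(\Gamma,\rho)$ is achieved with a number of nominal problems that is logarithmic in $\mathrm{NOM}(d)$ (Theorem 1). For every Γ and $\rho$, any smaller ratio is NP-hard on a class of monotone interdiction problems with polynomially solvable nominal problems (Theorem 3). In this class, the leader interdicts prescribed pairs of items subject to a cardinality budget.
- **The effect of a larger budget.** In interdiction problems with $c=0$, a $K$-fold budget yields every rational ratio $\alpha\ge(\Gamma+1)^{1/K}$ (Theorem 2). For $\rho=1$ and unless $\mathrm P=\mathrm{NP}$, the best general ratio for fixed $K$ is $\Theta(\Gamma^{1/K})$, and the best general budget factor for fixed $\alpha>1$ is $(1+o(1))\log_\alpha\Gamma$ (Theorem 4 and Corollary 1).
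- **No exact counterpart.** Unless $\mathrm P=\mathrm{NP}$, polynomially solvable nominal problems do not in general allow us to reach OPT with any constant multiple of the budget. This holds even for $\Gamma=1$ and arbitrarily small $\rho$ (Theorem 5).

The lower bounds for larger budgets need only a single cardinality constraint for the leader. All three lower bounds rest on a construction that we call *masking*. It adds follower decisions that have small robust value and that make every nominal problem easy.

Section 2 contains the algorithms. Section 3 introduces masking and proves the lower bounds. In Section 4, we show that the loss of exact tractability already occurs in knapsack interdiction with unit weights. Section 5 lists open questions.

## 2. GENERIC APPROXIMATION FRAMEWORKS

We identify binary vectors with sets of items. For $\theta\ge0$, define

$$d(\theta)_i=d_i-\max\{\Delta d_i-\theta,0\},\qquad g_y(\theta)=d(\theta)^\top y-\Gamma\theta .$$

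The vector $d(\theta)$ is non-negative and non-decreasing in $\theta$. The function $g_y$ is concave with $g_y(0)\ge0$. Let $\theta_y$ be the $(\Gamma+1)$th largest deviation among the items of $y$, with $\theta_y=0$ if $|y|\le\Gamma$.

**Lemma 1** (Bertsimas and Sim 2003). *For all $y\in\{0,1\}^n$, we have $f(y)=\max_{\theta\ge0}g_y(\theta)=g_y(\theta_y)$. In particular,*

$$\mathrm{NOM}(d(\theta))\le\mathrm{OPT}+\Gamma\theta\quad\text{for all }\theta\ge0. \tag{4}$$

Proofs that are not given in the text are collected in Appendix A.

The multi-follower formulation of Beck, Ljubić, et al. (2023) uses the thresholds $\theta\in\{0,\Delta d_1,\dots,\Delta d_n\}$. These suffice to evaluate a leader's decision, but the corresponding nominal problems need not produce a good one.

**Example 1.** Let $\Gamma=1$, $c=0$, and $M>1$. Consider five items with $d=(M,M,M,M,1)$ and $\Delta d=(M,M,0,M,0)$. The leader leaves one of the sets $\{1,2\}$, $\{3\}$, and $\{4,5\}$, and the follower may take any subset of it. The robust values are $M$, $M$, and $1$. The nominal values are $0,M,1$ for $\theta=0$ and $2M,M,M+1$ for $\theta=M$. Both nominal problems thus return a decision of robust value $M\cdot\mathrm{OPT}$.

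We instead choose thresholds that are proportional to a target value. Truncation at a threshold also leads to a factor $\Gamma+1$ in the analysis of randomized flow interdiction by Bertsimas, Nasrabadi, et al. (2016), where Γ is the number of removed arcs.

### 2.1. A Single Follower

We first record the size of the ratio in (3).

**Proposition 1.** *The maximum in (3) is attained for some $k\le2\Gamma$, and $R(\Gamma,\rho)\le R(\Gamma,1)=\Gamma+1$ holds. For $\rho<1$, we have*

$$R(\Gamma,\rho)\le\frac12\left(1+\frac1{\sqrt{1-\rho}}\right)=\lim_{\Gamma'\to\infty}R(\Gamma',\rho).$$

The next lemma shows that one nominal follower detects every decision whose robust value reaches a given target.

**Lemma 2.** *Let $t>0$, $\gamma\ge0$, and $\theta=\lambda t/\Gamma$. If $y\in\{0,1\}^n$ satisfies $\gamma+f(y)\ge t$, then $\gamma+d(\theta)^\top y\ge t$.*

*Proof.* Let $S=\{i\in y:\Delta d_i>\theta\}$ and $k=|S|$. With $P=\gamma+d^\top y$ and $D=\sum_{i\in S}\Delta d_i$, we have

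$$\gamma+d(\theta)^\top y=P-D+k\theta .$$

If $k\le\Gamma$, then $P-D\ge\gamma+f(y)\ge t$ and we are done.

Otherwise, let $\mu=\Gamma/k<1$. The Γ largest deviations in $S$ sum to at least $\mu D$, so that $P-\mu D\ge t$. Assumption 2 gives $D\le\rho P$ and hence

$$(1-\rho\mu)(P-D)-(1-\rho)(P-\mu D)=(1-\mu)(\rho P-D)\ge0 .$$

By (3), we also have $\lambda\ge\rho\mu(1-\mu)/(1-\rho\mu)$. Since $k\theta=\lambda t/\mu$, it follows that

$$P-D+k\theta\ \ge\ \frac{1-\rho}{1-\rho\mu}\,t+\frac{\rho(1-\mu)}{1-\rho\mu}\,t=t. \qquad\square$$

Algorithm 1 searches for a suitable target. It never evaluates the robust lower level.

---

**Algorithm 1** Bisection over nominal problems

1. Solve (1) for $p=d$ and let $\bar x$ be the solution. Set $t^-\leftarrow0$ and $t^+\leftarrow\mathrm{NOM}(d)+1$.
2. If $t^+=t^-+1$, return $\bar x$. Otherwise, set $t\leftarrow\lfloor(t^-+t^+)/2\rfloor$.
3. Solve (1) for $p=d(\lambda t/\Gamma)$ and let $x$ be the solution. Accept $t$ if $\mathrm{NOM}(p)<t$.
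4. If $t$ is accepted, set $t^+\leftarrow t$ and $\bar x\leftarrow x$. Otherwise, set $t^-\leftarrow t$. Go to Step 2.

---

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 solves at most $1+\lceil\log_2(\mathrm{NOM}(d)+1)\rceil$ nominal problems and returns $\bar x\in X$ with*

$$c^\top\bar x+\Phi(\bar x)\le R(\Gamma,\rho)\,\mathrm{OPT}.$$

*Proof.* We show that the algorithm maintains

$$c^\top\bar x+\Phi(\bar x)<t^+\qquad\text{and}\qquad t^-\le R(\Gamma,\rho)\,\mathrm{OPT}. \tag{5}$$

Both inequalities hold after Step 1 because $0\le f(y)\le d^\top y$. If $t$ is accepted, Lemma 2 with $\gamma=c^\top x$ gives $c^\top x+f(y)<t$ for all $y\in Y(x)$. If $t$ is not accepted, then (4) gives $t\le\mathrm{OPT}+\lambda t$, i.e., $t\le R(\Gamma,\rho)\,\mathrm{OPT}$. This proves (5).

The value $c^\top\bar x+\Phi(\bar x)$ is an integer, so it is at most $t^+-1=t^-$ on termination. After $i$ iterations, we have $t^+-t^-\le\lceil(\mathrm{NOM}(d)+1)/2^i\rceil$, which bounds the number of nominal problems. $\square$

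For $\rho<1$, we have $\mathrm{NOM}(d)\le\mathrm{OPT}/(1-\rho)$. The proof therefore shows that stopping after $i$ iterations gives the ratio $R(\Gamma,\rho)+2^{-i}/(1-\rho)$.

Beck, Ljubić, et al. (2023) use deviations of 10% and 25% in their experiments. For these, Theorem 1 guarantees relative errors below 2.71% and 7.74%, whereas the bound $1/(1-\rho)$ gives 11.1% and 33.3%. For deviations of 25%, ten nominal problems already guarantee an error below 8%, regardless of $n$ and Γ.

### 2.2. Several Followers and a Larger Budget

From now on, we restrict ourselves to interdiction problems with a monotone follower in the sense of Fischetti et al. (2019). We call a family of sets *monotone* if it is non-empty and closed under taking subsets.

**Assumption 3.** *We have $c=0$, $X\subseteq\{0,1\}^n$, and $Y(x)=\{y\in\mathcal Y: y\cap x=\emptyset\}$ for a monotone family $\mathcal Y$.*

The value $\Phi(x)$ is now defined for every $x\subseteq[n]$, so that the leader can combine several feasible decisions by taking their union.

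**Lemma 3.** *Let $K$ be a positive integer, let $\alpha\ge(\Gamma+1)^{1/K}$, and let $T>0$. Set $\theta_j=(\alpha^j-1)T/\Gamma$ for $j=0,\dots,K$. If $f(y)\ge\alpha T$, then $g_y(\theta_j)\ge T$ holds for some $j\in[K]$.*

*Proof.* We have $\theta_0=0$ and $\theta_K\ge T$. If $\theta_y\ge\theta_K$, at least $\Gamma+1$ items of $y$ satisfy $d(\theta_K)_i\ge\theta_K$. Hence, $g_y(\theta_K)\ge\theta_K\ge T$.

Otherwise, choose $j\in[K]$ with $\theta_{j-1}\le\theta_y<\theta_j$. If $\theta_y<\alpha\theta_{j-1}$, then $j\ge2$. Concavity and $g_y(0)\ge0$ then give

$$g_y(\theta_{j-1})\ge\frac{\theta_{j-1}}{\theta_y}\,f(y)\ge T .$$

If $\theta_y\ge\alpha\theta_{j-1}$, we use that $d(\theta)$ is non-decreasing and obtain

$$g_y(\theta_j)\ge f(y)-\Gamma(\theta_j-\alpha\theta_{j-1})=f(y)-(\alpha-1)T\ge T. \qquad\square$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold. Let $K$ be a positive integer and let $\alpha\ge(\Gamma+1)^{1/K}$ be rational. By solving at most $1+K\lceil\log_2(\mathrm{NOM}(d)+1)\rceil$ nominal problems, one can find a union $\bar x$ of at most $K$ members of $X$ with $\Phi(\bar x)\le\alpha\,\mathrm{OPT}$.*

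*Proof.* We replace Step 3 of Algorithm 1 as follows. Set $T=t/\alpha$ and, for each $j\in[K]$, compute a solution $x^j$ of (1) for $p=d(\theta_j)$. Let $x=x^1\cup\dots\cup x^K$. Accept $t$ if $\mathrm{NOM}(d(\theta_j))-\Gamma\theta_j<T$ holds for all $j\in[K]$.

Every $y\in Y(x)$ belongs to all sets $Y(x^j)$. If $t$ is accepted, Lemma 3 thus gives $\Phi(x)<t$. If $t$ is not accepted, (4) gives $t\le\alpha\,\mathrm{OPT}$. Hence, (5) holds with $\alpha$ in place of $R(\Gamma,\rho)$, and we conclude as for Theorem 1. $\square$

In particular, $\lceil\log_2(\Gamma+1)\rceil$ times the budget always suffices for the ratio 2.

## 3. LOWER BOUNDS FOR MONOTONE Γ-ROBUST FOLLOWERS

To separate the effect of robustness from the difficulty of interdiction itself, we need problems whose nominal versions are easy for all data.

A *system* consists of an explicitly listed monotone family $\mathcal Y$ on $[n]$ and a partition of $[n]$ into *bundles*. For costs $w\in\mathbb Q_+^n$ and a budget $B\in\mathbb Q_+$, the set $X$ consists of all unions $x$ of bundles with $w^\top x\le B$. Singleton bundles give the usual interdiction model with one budget constraint.

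**Definition 1.** *A class of systems is nominally tractable if Problem (1) can be solved in polynomial time when the input consists of a system of the class and arbitrary $p$, $w$, and $B$.*

A hardness result for such a class applies to every polynomial-time method that may call a nominal solver on the given system. This includes methods that adaptively change the profits, the costs, and the budget.

### 3.1. Masked Systems

Suppose that the items are partitioned into *types*. A family is *symmetric* if membership depends only on the number of items of each type.

**Definition 2.** *A system with at most $r$ types is $r$-masked if $\mathcal Y=\mathcal M\cup\mathcal F_0\cup\dots\cup\mathcal F_K$ with $K\le r$ and if there are families $\mathcal C_j\supseteq\mathcal F_j$ with the following properties.*

- *(M1) The families $\mathcal M,\mathcal C_0,\dots,\mathcal C_K$ are monotone and symmetric, and their members have at most $r$ items.*
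- *(M2) For all $i<j$, $y\in\mathcal C_i$, and $y'\in\mathcal C_j$, some convex combination of $y$ and $y'$ lies in $\operatorname{conv}(\mathcal M)$.*
- *(M3) For each $j$, there is a non-empty collection $\mathcal G_j$ of pairwise disjoint groups such that*
$$\mathcal F_j=\{y\cup y':\ y\in\mathcal A_j,\ y'\in\mathcal E_{j,G},\ G\in\mathcal G_j\}.$$
*Each group $G$ is a union of bundles and has at most $r$ items, and $\mathcal E_{j,G}$ is a monotone family of subsets of $G$. The family $\mathcal A_j$ is monotone and symmetric, and its members avoid all groups in $\mathcal G_j$.*

All of these objects are part of the encoding. We call $\mathcal M$ the *mask* and $j$ a *level*. For fixed $r$, the family $\mathcal Y$ is described by polynomially many packing inequalities, one for each minimal non-member. Masked systems thus belong to the setting of Section 3 in Beck, Ljubić, et al. (2023).

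Each level on its own is easy because its groups are disjoint. Hardness can only arise from the interaction of levels, and the mask hides this interaction from every linear objective.

**Lemma 4** (Masking Lemma). *For fixed $r$, the class of $r$-masked systems is nominally tractable.*

*Proof.* Fix $p$ and $w$. For a monotone family $\mathcal A$, write $\varphi_{\mathcal A}(x)=\max\{p^\top y:y\in\mathcal A,\ y\cap x=\emptyset\}$. The optimal value is one of the polynomially many numbers $p^\top y$ with $y\in\mathcal Y$. It thus suffices to find, for a given $t$, a cheapest union $x$ of bundles with $\varphi_{\mathcal Y}(x)\le t$.

Order the items of each type by non-increasing profit. The *head* of $x$ consists of the first $r$ items outside $x$ of each type, or of all such items if the type has fewer than $r$ of them. We enumerate the at most $(n+1)^{r^2}$ possible heads $H$.

Prescribing the head amounts to fixing variables. Indeed, $x$ has head $H$ if and only if $x\cap H=\emptyset$ and $x$ contains every item outside $H$ that is preceded by fewer than $r$ items of $H$ of its type.

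Let $\mathcal A$ be a monotone and symmetric family whose members have at most $r$ items. If $x$ has head $H$, exchanging items within their types shows that

$$\varphi_{\mathcal A}(x)=\psi_{\mathcal A}(H):=\max\{p^\top y:y\in\mathcal A,\ y\subseteq H\}.$$

This applies to $\mathcal M$, to each $\mathcal C_j$, and to each $\mathcal A_j\subseteq\mathcal C_j$. We may therefore discard $H$ if $\psi_{\mathcal M}(H)>t$.

Otherwise, we claim that at most one level $j$ satisfies $\psi_{\mathcal C_j}(H)>t$. Suppose that $y\in\mathcal C_i$ and $y'\in\mathcal C_j$ with $i<j$ are subsets of $H$ of profit larger than $t$. By (M2), some point of $\operatorname{conv}(\mathcal M)$ has its support in $H$ and profit larger than $t$. All members of $\mathcal M$ with positive weight in a representation of this point are subsets of $H$. One of them has profit larger than $t$, which is a contradiction.

Let $j$ be the exceptional level, or any level if there is none. For $x$ with head $H$, the condition $\varphi_{\mathcal Y}(x)\le t$ is equivalent to $\varphi_{\mathcal F_j}(x)\le t$. By (M3), this means

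$$\varphi_{\mathcal E_{j,G}}(x)\le t-\psi_{\mathcal A_j}(H)\qquad\text{for all }G\in\mathcal G_j .$$

The constraint for $G$ involves only $x\cap G$. Together with the variable fixings, the problem thus separates over the groups in $\mathcal G_j$ and the remaining bundles. Each part is solved, or found to be infeasible, by inspecting at most $2^r$ choices. $\square$

To verify (M2), we use that a polytope in $[0,1]^n$ is integral if it is defined by integer upper bounds on the coordinate sums over a laminar family of sets; see Schrijver (2003). We also use that $f$ is monotone under inclusion, because it is a minimum of linear functions with non-negative coefficients. Rational profits below are understood to be scaled to integers.

Our reductions start from *label cover*. An instance consists of a bipartite graph $(U,V,E)$ that is regular on each side and of maps $\pi_{uv}:[L]\to[L]$ for $uv\in E$. A labeling $\ell:U\cup V\to[L]$ satisfies the edge $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$. The *value* of the instance is the largest fraction of edges that a labeling satisfies.

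The following is obtained from the PCP theorem (Arora, Lund, et al. 1998; Arora and Safra 1998) by applying parallel repetition (Raz 1998) to the regular instances of Feige (1998).

**Fact 1.** *There is a constant $\kappa\ge1$ such that, for every $\eta\in(0,1/2]$, there are an integer $L\le\eta^{-\kappa}$ and a constant degree bound for which it is NP-hard to distinguish label cover instances of value $1$ from those of value at most $\eta$.*

### 3.2. The Exact Approximation Threshold

**Theorem 3.** *For every positive integer Γ and every rational $\rho\in(0,1]$, there is a nominally tractable class of systems with bundles of size two on which it is NP-hard to approximate Problem (2) within any factor smaller than $R(\Gamma,\rho)$. This holds with unit costs and only two distinct pairs $(d_i,\Delta d_i)$.*

*Proof.* Let $k$ attain the maximum in (3), and set $\tau=k-\rho\Gamma$. Take a label cover instance from Fact 1 with $\eta=1/k^2$.

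*Construction.* For each $uv\in E$ and each $a\in[L]$, we create a bundle $(uv,a)$ with two items. The first has type 0, profit $\tau/k$, and no deviation. The second has type 1, profit $1$, and deviation $\rho$. The budget is $B=2(L-1)|E|$, so that at least $|E|$ bundles survive.

For $j\in\{0,1\}$, let $\mathcal C_j$ consist of the sets of at most $k$ items that are all of type $j$, and let $\mathcal A_j=\{\emptyset\}$. The two levels are as follows.

- Level 1 has one group $G$ for each $u\in U$, formed by the bundles $(uv,a)$ at $u$. The family $\mathcal E_{1,G}$ consists of the members of $\mathcal C_1$ inside $G$ whose items have pairwise distinct labels $a$.
- Level 0 has one group $G$ for each $v\in V$, formed by the bundles $(uv,a)$ at $v$. The family $\mathcal E_{0,G}$ consists of the members of $\mathcal C_0$ inside $G$ whose items have pairwise distinct values $\pi_{uv}(a)$.

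The mask $\mathcal M$ consists of all sets with at most $k-\Gamma$ items of type 0 and at most Γ items of type 1. For $y\in\mathcal C_0$ and $y'\in\mathcal C_1$, the point $(1-\Gamma/k)y+(\Gamma/k)y'$ satisfies these two bounds. This proves (M2). The groups have bounded size, so the system is $r$-masked for a constant $r$ and Lemma 4 applies.

*Robust values.* Every member of $\mathcal C_0$ or $\mathcal C_1$ with $k$ items has robust value $\tau$. Every $y\in\mathcal M$ satisfies

$$f(y)\le\Gamma(1-\rho)+(k-\Gamma)\frac{\tau}{k}=\tau-\frac{\rho\Gamma(k-\Gamma)}{k}=(1-\lambda)\tau .$$

*Instances of value 1.* Let $\ell$ satisfy all edges. The leader leaves exactly the bundles $(uv,\ell(u))$. All surviving bundles at $u$ have the label $\ell(u)$, and all surviving bundles at $v$ have the projected label $\ell(v)$. A surviving member of $\mathcal F_0\cup\mathcal F_1$ thus has at most one item and belongs to $\mathcal M$. Hence, $\mathrm{OPT}\le(1-\lambda)\tau$.

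*Instances of value at most $\eta$.* Suppose that a feasible $x$ satisfies $\Phi(x)<\tau$. Then no member of $\mathcal F_0\cup\mathcal F_1$ with $k$ items survives. Let $S_u$ be the set of labels of the surviving bundles at $u$, and let $S_v$ be the set of projected labels of the surviving bundles at $v$. Each of these sets has at most $k-1$ elements.

Label each vertex independently with a uniformly random element of its set, or arbitrarily if the set is empty. For a surviving bundle $(uv,a)$, the event that $u$ receives $a$ and $v$ receives $\pi_{uv}(a)$ has probability at least $(k-1)^{-2}$. For a fixed edge, these events are disjoint. The expected number of satisfied edges is thus at least $|E|/(k-1)^2>\eta|E|$, which is a contradiction. Hence, $\mathrm{OPT}\ge\tau$.

An algorithm with a ratio below $1/(1-\lambda)$ therefore returns $x$ with $\Phi(x)<\tau$ exactly in the first case. This can be checked by enumerating $\mathcal Y$. $\square$

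### 3.3. Problems with an Enlarged Budget

We now use $K+1$ levels that share their items. If the label cover instance has value 1, one budget weakens all levels at once. If its value is small, the leader has to pay for the levels almost separately. The next lemma provides this gap. It uses several provers who either all agree or rarely agree in pairs, an idea taken from Feige (1998).

**Lemma 5.** *Fix a positive integer $K$ and a rational $\delta\in(0,1]$. Let $L$ be given by Fact 1 for $\eta=\delta/(K+1)^2$. Fix integers $m_j\ge1$ and $q_j\ge Lm_j$ for $j=0,\dots,K$. From a label cover instance as in Fact 1, one can construct in polynomial time a set $N$, an integer $B$, partitions $\mathcal G_0,\dots,\mathcal G_K$ of $N$ into groups of bounded size, and monotone families $\mathcal E_{j,G}$ of subsets of $G\in\mathcal G_j$ with at most $q_j$ elements such that the following holds.*

- *(a) If the instance has value 1, there is $x\subseteq N$ with $|x|=B$ such that, for all $j$ and $G$, every member of $\mathcal E_{j,G}$ that avoids $x$ has at most $q_j-m_j$ elements.*
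- *(b) If the instance has value at most $\eta$ and $x\subseteq N$ satisfies $|x|\le(K+1-\delta)B$, then some $\mathcal E_{j,G}$ has a member with $q_j$ elements that avoids $x$.*

*Proof.* A *star* is a tuple $s=(v,u_0,\dots,u_K)$ in which $u_0,\dots,u_K$ are neighbors of $v\in V$, with repetitions allowed. Let $\mathcal S$ be the set of stars, $q=\max_jq_j$, and $J=\lceil2(K+1)q/\delta\rceil$. We set

$$N=\mathcal S\times[L]\times[J],\qquad B=J|\mathcal S| .$$

Level $j$ has one group $G$ for each $u\in U$. It contains the elements $(s,b,\cdot)$ whose star satisfies $u_j=u$. For $a\in[L]$, let $P_{j,u,a}$ be the set of elements of this group with $b=\pi_{uv}(a)$, where $v$ is the first entry of $s$. Write $q_j=\sum_{a\in[L]}q_{j,a}$ with integers $q_{j,a}\ge m_j$, and define

$$\mathcal E_{j,G}=\Big\{\bigcup_{a\in[L]}S_a:\ S_a\subseteq P_{j,u,a},\ |S_a|\le q_{j,a}\Big\}.$$

For (a), let $\ell$ satisfy all edges and let $x$ consist of all elements $(s,\ell(v),\cdot)$. Then $|x|=B$, and $x$ contains $P_{j,u,\ell(u)}$ for all $j$ and $u$. A member that avoids $x$ thus has $S_{\ell(u)}=\emptyset$ and at most $q_j-m_j$ elements.

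For (b), suppose that $x$ meets every member of every $\mathcal E_{j,G}$ that has $q_j$ elements. For all $j$ and $u$, there is then a label $\ell_j(u)$ with $|P_{j,u,\ell_j(u)}\setminus x|<q$. Otherwise, we could greedily choose disjoint sets $S_a$ of sizes $q_{j,a}$ outside $x$.

For a star $s$, let $\nu(s)$ be the number of distinct values among $\pi_{u_jv}(\ell_j(u_j))$ for $j=0,\dots,K$. For each such value $b$, at least $J-q$ of the elements $(s,b,\cdot)$ lie in $x$. Hence, $|x|\ge(J-q)\sum_{s}\nu(s)$.

In a uniformly random star, the values for two levels $i\ne j$ coincide with probability at most $\eta$. To see this, label $U$ by $\ell_j$ and label each $v\in V$ by $\pi_{u'v}(\ell_i(u'))$ for a uniformly random neighbor $u'$. By regularity, the expected fraction of satisfied edges equals the probability in question.

The average of $\nu(s)$ is therefore at least $K+1-\binom{K+1}2\eta\ge K+1-\delta/2$. We conclude that

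$$|x|\ge\Big(1-\frac qJ\Big)\Big(K+1-\frac\delta2\Big)B>(K+1-\delta)B. \qquad\square$$

Given positive integers $b_0,\dots,b_K$, we extend this construction as follows. The set $N$ forms one type. For each level $j$, we add a type $I_j$ with $(K+1)B+b_j$ items. All bundles are singletons and all costs are 1. We set

$$\mathcal A_j=\{y\subseteq I_j:|y|\le b_j\},\qquad \mathcal C_j=\{y\subseteq N\cup I_j:\ |y\cap N|\le q_j,\ |y\cap I_j|\le b_j\}, \tag{6}$$

and define $\mathcal F_j$ by (M3). A member of $\mathcal C_j$ is *full* if it has $q_j+b_j$ items.

Interdicting at most $(K+1-\delta)B$ items leaves at least $b_j$ items of each $I_j$. In Case (b) of Lemma 5, a full member of some $\mathcal F_j$ therefore survives. It remains to choose the parameters, the profits, and the mask.

**Theorem 4.** *Let Γ and $K$ be positive integers, and let $\alpha>1$ and $\delta\in(0,1]$ be rational with*

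$$\Gamma\ge(2K/\delta)^{2\kappa+5}\,\alpha^K, \tag{7}$$

*where $\kappa$ is the constant of Fact 1. There is a nominally tractable class of systems with singleton bundles on which, for unit costs and $\Delta d=d$, it is NP-hard to find $x$ with $|x|\le(K+1-\delta)B$ and $\Phi(x)\le\alpha\,\mathrm{OPT}$.*

*Proof.* Set $m_K=1$ and, for $i=K-1,\dots,0$, define

$$h_i=\lceil(1+1/K)\,m_{i+1}\rceil,\qquad m_i=\lfloor\alpha h_i\rfloor+1 .$$

Then $m_0>\dots>m_K$ and $m_i\le\alpha(1+1/K)m_{i+1}+2\alpha$. Induction gives $m_{K-i}\le(2i+1)\alpha^i(1+1/K)^i$ and thus $m_0\le9K\alpha^K$. Since $L\le(2K/\delta)^{2\kappa}$, Condition (7) implies $(K+L)m_0\le\Gamma$. We can therefore apply Lemma 5 and (6) with

$$q_j=\Gamma-Km_j,\qquad b_j=(K+1)m_j .$$

The items of $N$ have profit 1, and those of $I_j$ have profit $1/m_j$. Since $\Delta d=d$, the value $f(y)$ is the profit of $y$ without its Γ most profitable items. A full member of $\mathcal C_j$ has $\Gamma+m_j$ items, and its $m_j$ smallest profits equal $1/m_j$. Its robust value is thus 1.

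*The mask.* Let $\mathcal M=\mathcal M_0\cup\dots\cup\mathcal M_{K-1}$ with

$$\mathcal M_i=\{y\subseteq N\cup I_i\cup\dots\cup I_K:\ |y\setminus I_i|\le\Gamma,\ |y|\le\Gamma+h_i\}.$$

In a member $y$ of $\mathcal M_i$, the items of $I_i$ have the smallest profit. Removing the Γ most profitable items leaves at most $h_i$ items, all from $I_i$. Hence, $f(y)\le h_i/m_i<1/\alpha$.

To verify (M2), take $i<j$, $y\in\mathcal C_i$, and $y'\in\mathcal C_j$. Let $\mu=m_j/(Km_i+m_j)$, so that $\mu Km_i=(1-\mu)m_j$. The point $z=\mu y+(1-\mu)y'$ has its support in $N\cup I_i\cup I_j$. Its coordinates outside $I_i$ sum to at most

$$\mu(\Gamma-Km_i)+(1-\mu)(\Gamma+m_j)=\Gamma .$$

All of its coordinates sum to at most

$$\Gamma+\mu m_i+(1-\mu)m_j=\Gamma+(1+1/K)(1-\mu)m_j\le\Gamma+h_i .$$

Thus, $z\in\operatorname{conv}(\mathcal M_i)$. The system is $r$-masked for a constant $r$, and Lemma 4 applies.

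*The gap.* In Case (a) of Lemma 5, the leader can ensure with budget $B$ that every surviving member of every $\mathcal F_j$ has at most $q_j-m_j+b_j=\Gamma$ items. Such a member has robust value 0, so that $\alpha\,\mathrm{OPT}<1$. In Case (b), every $x$ with $|x|\le(K+1-\delta)B$ satisfies $\Phi(x)\ge1$. A decision $x$ as in the theorem thus distinguishes the two cases. $\square$

We say that a pair $(\alpha,\beta)$ is *achievable for* Γ if every nominally tractable class admits a polynomial-time algorithm that, for all $w$, $B$, and $0\le\Delta d\le d$, finds a union $x$ of bundles with $w^\top x\le\beta B$ and $\Phi(x)\le\alpha\,\mathrm{OPT}$.

**Corollary 1.** *Suppose that $\mathrm P\ne\mathrm{NP}$ and let $\Gamma\to\infty$.*

- *(a) For fixed $\beta\ge1$, the infimum of all $\alpha$ for which $(\alpha,\beta)$ is achievable is $\Theta(\Gamma^{1/\lfloor\beta\rfloor})$.*
- *(b) For fixed rational $\alpha>1$, the infimum of all $\beta$ for which $(\alpha,\beta)$ is achievable lies between $\log_\alpha\Gamma-O(\log\log\Gamma)$ and $\lceil\log_\alpha(\Gamma+1)\rceil$.*

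Theorem 4 needs a large Γ and large deviations. Neither is needed to rule out reaching the optimal value.

**Theorem 5.** *For all positive integers Γ and $K$ and every rational $\rho\in(0,1]$, there are $\alpha>1$ and a nominally tractable class of systems with singleton bundles on which, for unit costs and $\Delta d\le\rho d$, it is NP-hard to find $x$ with $|x|\le KB$ and $\Phi(x)\le\alpha\,\mathrm{OPT}$.*

*Proof.* We apply Lemma 5 and (6) with $\delta=1$, $m_j=1$, $q_j=L$, and $b_j=\Gamma+1$. Let $D=\lceil(\Gamma+1)K/\rho\rceil$. The items of $N$ have profit 1 and no deviation. The items of $I_j$ have profit $D+\Gamma j$ and deviation $(\Gamma+1)j\le\rho D$. A full member of $\mathcal C_j$ has robust value

$$(\Gamma+1)(D+\Gamma j)-\Gamma(\Gamma+1)j+L=(\Gamma+1)D+L=:\tau .$$

For $i<j$, let $\mathcal M_{ij}$ consist of the sets with at most one item of $I_i$, at most Γ items of $I_j$, at most $L$ items of $N$, and no other items. Let $\mathcal M$ be the union of these families. For $y\in\mathcal C_i$ and $y'\in\mathcal C_j$, the point $(y+\Gamma y')/(\Gamma+1)$ lies in $\operatorname{conv}(\mathcal M_{ij})$. Hence, (M2) holds and Lemma 4 applies.

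Every member of $\mathcal M_{ij}$ has robust value at most

$$D+\Gamma i+\Gamma(D+\Gamma j)-\Gamma(\Gamma+1)j+L=\tau-\Gamma(j-i)\le\tau-1 .$$

In Case (a) of Lemma 5, the leader can ensure that every surviving member of every $\mathcal F_j$ has at most $L-1$ items of $N$. Thus, $\mathrm{OPT}\le\tau-1$. In Case (b), every $x$ with $|x|\le KB$ satisfies $\Phi(x)\ge\tau$. The claim follows with $\alpha=1+1/\tau$. $\square$

## 4. APPLICATION TO THE BILEVEL KNAPSACK PROBLEM

Theorems 1 and 2 can be used with any exact solver for nominal knapsack interdiction. The systems of Section 3, in contrast, are built for the purpose of the lower bounds. We now show that exact tractability is already lost for knapsack interdiction with unit weights on both levels, i.e., for

$$X=\{x\subseteq[n]:|x|\le B\},\qquad\mathcal Y=\{y\subseteq[n]:|y|\le C\}. \tag{8}$$

Here, the nominal problem is solved by interdicting the $B$ most profitable items.

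**Theorem 6.** *For every fixed rational $\rho\in(0,1]$, Problem (2) with the sets in (8) is NP-hard if Γ is part of the input and the data are encoded in binary.*

*Proof.* Given positive integers $a_1,\dots,a_{2m}$ with sum $2A$, it is NP-hard to decide whether $m$ of them sum to $A$ (Garey and Johnson 1979, Problem SP12). Let $e_i=ma_i-A$, $Z=1+\max_i|e_i|$, and $D=\lceil4Z/\rho\rceil$. We set $B=\Gamma=m$ and $C=2m$, and create $2m$ items of each of the following kinds.

| kind | profit | deviation | $d(\theta)_i-D$ for $\theta\in[0,4Z]$ |
|---|---|---|---|
| number item $i$ | $D+5Z-e_i$ | $2Z-2e_i$ | $\min\{5Z-e_i,\ 3Z+e_i+\theta\}$ |
| certain filler | $D+2Z$ | $0$ | $2Z$ |
| uncertain filler | $D+4Z$ | $4Z$ | $\theta$ |

All deviations lie in $[0,4Z]$, so Assumption 2 holds. Lemma 1 gives

$$\Phi(x)=\max_{\theta\in[0,4Z]}\big\{\varphi(x;d(\theta))-m\theta\big\}.$$

For each such $\theta$, every number item is at least as profitable as every filler. Interdicting a number item in place of a filler thus does not increase Φ, and neither does interdicting an additional item. Hence, some optimal $x$ consists of exactly $m$ number items.

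For any such $x$, let $S$ be the set of the $m$ remaining number items. For the profits $d(\theta)$, it is optimal for the follower to take $S$ and $m$ fillers of the better kind. Therefore,

$$\varphi(x;d(\theta))-m\theta=2mD+\sum_{i\in S}\min\{5Z-e_i,\ 3Z+e_i+\theta\}+m\max\{2Z-\theta,0\}.$$

This function is non-increasing on $[0,2Z]$ and non-decreasing on $[2Z,4Z]$. Evaluating it at $\theta=0$ and $\theta=4Z$ gives

$$\Phi(x)=2mD+5mZ+\Big|\sum_{i\in S}e_i\Big|=2mD+5mZ+m\,\Big|\sum_{i\in S}a_i-A\Big| .$$

Thus, $\mathrm{OPT}=2mD+5mZ$ holds if and only if the required subset exists. $\square$

## 5. CONCLUSION

For min-max problems with a binary follower and non-negative objective terms, a nominal solver yields the ratio $R(\Gamma,\rho)$ for the Γ-robust problem. Unless $\mathrm P=\mathrm{NP}$, no general polynomial-time reduction yields a better one. The best possible ratio is attained with the modified profits of Bertsimas and Sim, evaluated at thresholds that are proportional to the target value. In interdiction problems with $\rho=1$, a constant ratio requires in general a budget factor that is logarithmic in Γ, and such a factor suffices.

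These are worst-case statements, and we have not tested the algorithms computationally. Three questions remain open.

1. Theorem 3 uses bundles of two items. For singleton bundles, one budget constraint, and $\rho=1$, our results place the threshold between $\Omega(\Gamma)$ and $\Gamma+1$. We do not know its exact value.
2. The classes in Section 3 depend on Γ, and so does the degree of the polynomial in Lemma 4. They limit general reductions but leave room for better ratios for particular problems. Which structural properties of $\mathcal Y$ allow for such improvements?
3. We treat uncertain profits of binary variables only. What can be obtained from a nominal solver for general integer variables or for uncertain lower-level constraints?

## APPENDIX A. OMITTED PROOFS

**Proof of Lemma 1.** For $\theta\ge0$ and $S\subseteq y$ with $|S|\le\Gamma$, we have

$$\sum_{i\in S}\Delta d_i\le\Gamma\theta+\sum_{i\in y}\max\{\Delta d_i-\theta,0\}.$$

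Equality holds if $\theta=\theta_y$ and $S$ consists of the $\min\{\Gamma,|y|\}$ items of $y$ with the largest deviations. This proves the first claim. It implies $\varphi(x;d(\theta))\le\Phi(x)+\Gamma\theta$ for all $x\in X$, which gives (4). $\square$

**Proof of Proposition 1.** With $\mu=\Gamma/k$, the term in (3) equals

$$\chi(\mu)=\frac{\rho\mu(1-\mu)}{1-\rho\mu}.$$

We have $\chi(\mu)\le\mu\le\Gamma/(\Gamma+1)$, with equality throughout for $\rho=1$ and $k=\Gamma+1$. This settles the case $\rho=1$ and gives the bound $\Gamma+1$.

For $\rho<1$, let $s=\sqrt{1-\rho}$ and $z=1-\rho\mu$. Then

$$\chi(\mu)=\frac1\rho\Big(1+s^2-z-\frac{s^2}{z}\Big).$$

This expression is concave in $z$ and maximal at $z=s$, i.e., at $\mu^*=1/(1+s)\in(1/2,1)$. Hence, $\chi$ is increasing on $(0,1/2]$, and the maximum in (3) is attained for some $k\le2\Gamma$. Moreover,

$$\lambda\le\chi(\mu^*)=\frac{1-s}{1+s},$$

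which is equivalent to $R(\Gamma,\rho)\le(1+1/s)/2$. For $k=\lceil(1+s)\Gamma\rceil$, the ratio $\Gamma/k$ tends to $\mu^*$ as $\Gamma\to\infty$, which yields the limit. $\square$

**Proof of Corollary 1.** Both upper bounds follow from Theorem 2, because a union of $K$ feasible decisions costs at most $KB$.

For the lower bound in (a), let $K=\lfloor\beta\rfloor$ and choose a rational $\delta\in(0,K+1-\beta]$. Theorem 4 excludes every rational $\alpha>1$ with $\alpha^K\le\Gamma/(2K/\delta)^{2\kappa+5}$.

For the lower bound in (b), let $\delta=1$ and

$$K=\big\lfloor\log_\alpha\Gamma-(2\kappa+5)\log_\alpha(2\log_\alpha\Gamma)\big\rfloor .$$

For large Γ, we have $1\le K\le\log_\alpha\Gamma$, and hence (7) holds. By Theorem 4, the pair $(\alpha,K)$ is not achievable. $\square$
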